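\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{Pareto Optimal Model Selection in Linear Bandits by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear bandits whose rewards depend only on the first $d_\star$
features, with $d_\star$ unknown. Zhu and Nowak determined the Pareto frontier
of this problem: up to logarithmic factors, the optimal regret guarantees over
$T$ rounds are $T^\beta+d_\star T^{1-\beta}$, for $\beta\in[1/2,1)$. We give a
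short, self-contained proof of both directions. For the upper bound, we run
ordinary phased elimination and halve the dimension after each phase. The model
eventually becomes wrong, but by then every remaining arm is good enough. The
argument needs no virtual arms, master algorithm, base learners, or structural
assumption on the action set. For the lower bound, we apply $e^z\ge 1+z$ to one
likelihood ratio. Both bounds are slightly stronger than the original ones.
\end{abstract}

\section{INTRODUCTION}

Model selection asks a learner to do nearly as well as if it had been told which
hypothesis class to use. In linear bandits, the classes are given by nested sets
of features \citep{foster2019}. A learner who knows that only the first
$d_\star$ features matter can achieve regret $\widetilde O(\sqrt{d_\star T})$ on
a finite action set \citep{auer2002,chu2011}. \citet{zhu2022pareto} proved that
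this is impossible when $d_\star$ is unknown, and they found the trade-off that
replaces it. Regret $B$ in dimension one forces regret of order $d_\star T/B$ in
dimension $d_\star\le B$, and one algorithm matches this trade-off for all
$d_\star$.

The proofs of the matching upper bound that we know of fall into two groups.
\begin{enumerate}
\item \textbf{Virtual Mixture-Arms.} The algorithm \textsf{LinUCB++} of
\citet{zhu2022pareto} restarts a linear bandit algorithm in decreasing
dimensions. Each run is summarized by a randomized virtual arm, which is given a
new coordinate in later runs. The proof adapts the analysis of
\textsf{SupLinUCB} \citep{chu2011} to this enlarged problem. It also requires an
\emph{expressive} action set, meaning one that is closed under setting trailing
coordinates to zero.

\item \textbf{A Master over Base Learners.} One can instead run a base learner
for each candidate dimension and let a master choose among them
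\citep{agarwal2017,pacchiano2020,marinov2021}. Zhu and Nowak observed that a
suitably tuned \textsf{Smooth Corral} \citep{pacchiano2020} attains the frontier,
and they used it to remove expressiveness from their own algorithm. The final
deduction is brief, but it rests on a regret theorem for the master, a regret
theorem for the base learners, and a smoothing or stability argument connecting
the two.
\end{enumerate}
Both approaches protect the learner from a wrong model by keeping a fallback
available. We show that an elimination algorithm needs no fallback. If it uses
the large models first, it discards the bad arms while its model is still
correct, and a wrong model cannot bring them back.

\subsection{Contribution and Outline}

We prove the whole characterization of the frontier.
\begin{itemize}
\item Section~\ref{sec:lower} gives the lower bounds, Theorems 1 and 2 of
\citet{zhu2022pareto}. The first is proved under fewer hypotheses and with a
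better constant. One elementary estimate replaces the averaging over
alternatives, the divergence decomposition, Pinsker's inequality, and the cited
$\sqrt T$ lower bound.

\item Section~\ref{sec:upper} obtains the guarantees of their Theorems 3--5 with
a single, simpler algorithm that works on every finite action set. The factor
$\log^{7/2}(KT\log T)$ in their regret bound, where $K$ is the number of arms,
becomes $\log T\cdot\log(KT)$.
\end{itemize}
Appendices~\ref{app:lower} and~\ref{app:upper} contain complete proofs. They
quote no result on bandits, information theory, or experimental design. Beyond
basic probability, they use only the sub-Gaussian tail bound and the determinant
formula for a rank-one update.

\subsection{Other Related Work}

\paragraph{Elimination and Design.} Phased elimination is a textbook method
\citep[Chapter 22]{lattimore2020}. The closest algorithm to ours is
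\textsf{GEMS}, designed for pure exploration by \citet{zhu2022pure}. In each
elimination phase it uses the largest dimension that a sample budget allows, and
an outer loop searches for a budget that keeps all phases correctly specified.
We budget the regret of a phase instead, and let the dimension fall below
$d_\star$. Our schedule, which halves the dimension as the phase length doubles,
is that of \citet{zhu2022pareto}, who build on \citet{hadiji2019} and
\citet{zhu2020}. \citet{wang2026} uses the nesting of active sets to limit the
cost of an estimation failure when the dimension is known. We use the same fact
to limit the cost of a wrong model. Lemma~\ref{lem:design} is a known discrete
form of the theorem of \citet{kiefer1960}; see \citet{madan2019} and
\citet[Lemma 3.4]{bhaskara2023}. We include its short exchange proof, a version
of which also appears in \citet{fampa2026}.

\paragraph{The Cost of Adaptation.} \citet{lattimore2015} proved the analogous
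trade-off for favoring one arm of a multi-armed bandit. Our hard instances are
essentially those of \citet{zhu2022pareto}. Perturbing only the least-pulled arm
is standard \citep[Theorem 15.2]{lattimore2020}, and \citet{ji2026} use such a
two-point argument for a related adaptation problem. These proofs pass through
relative entropy. Working with the likelihood ratio itself goes back to
\citet{lai1985}, and the split of its logarithm into a martingale and a drift is
also familiar \citep[e.g.,][]{degenne2019}. Our contribution to the lower bound
is a more elementary calculation on a known construction.

\section{PROBLEM SETTING}

The learner is given a horizon $T\ge2$ and a set $\cA\subseteq\R^d$ of $K$ arms,
each of Euclidean norm at most one. Arm $a$ has mean reward
$f(a)=\langle a,\theta_\star\rangle$, where $\theta_\star$ is unknown and
$\|\theta_\star\|\le1$. In round $t$ the learner pulls $A_t\in\cA$ and observes
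$X_t=f(A_t)+\eta_t$. The noise is independent and $1$-sub-Gaussian:
$\E e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. Fix a best arm
$a_\star$. The \emph{gap} of $a$ is $f(a_\star)-f(a)\in[0,2]$, and the regret is
\[
R_T=\E\sum_{t=1}^T\bigl(f(a_\star)-f(A_t)\bigr).
\]

The \emph{intrinsic dimension} $d_\star$ is the least positive integer such that
$\theta_\star$ vanishes beyond coordinate $d_\star$. For $\alpha\in[0,1]$, let
$\cH_T(\alpha)$ be the class of problems with horizon $T$ and
$d_\star\le T^\alpha$. The learner knows neither $d_\star$ nor $\alpha$, and the
ambient dimension $d$ is arbitrary. We write $a^{(k)}$ for the first $k$
coordinates of $a$, with $a^{(k)}=a$ when $k\ge d$.

\section{LOWER BOUND AND PARETO OPTIMALITY}
\label{sec:lower}

We begin with the price of a good guarantee in low dimension.

\begin{theorem}
\label{thm:lower}
Let $0\le\alpha'<\alpha\le1$, $T^\alpha\ge4$ and $B>0$. Every algorithm with
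$\sup_{\cH_T(\alpha')}R_T\le B$ satisfies
\[
\sup_{\cH_T(\alpha)}R_T\ \ge\ 2^{-9}\min\{T,\ T^{1+\alpha}/B\}.
\]
\end{theorem}

Theorem 1 of \citet{zhu2022pareto} gives $2^{-10}T^{1+\alpha}/B$ under
hypotheses that include $T^\alpha\le B$ and $\lfloor T^\alpha/2\rfloor\ge2$, so
it is a special case. Like theirs, our proof uses one fixed action set, and the
bound holds even for expressive action sets.

\paragraph{Interpretation of Theorem~\ref{thm:lower}.} Suppose that $m$
orthogonal arms each have gap $\Delta$. Ruling out that one of them is in fact
the best takes about $\Delta^{-2}$ pulls of that arm, so checking them all costs
regret about $m/\Delta$. If $\Delta$ is a small multiple of $m/B$, some arm goes
unchecked. Raising its mean by $2\Delta$ then forces regret of order $\Delta T$.

\medskip
Following \citet{hadiji2019} and \citet{zhu2022pareto}, we compare algorithms by
the exponent of $T$ in their regret. These comparisons ignore powers of
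$\log K$. To make this convention precise, in statements about rates we restrict
$\cH_T(\alpha)$ to problems with at most $K_T$ arms, where $K_T\ge T+1$ is any
fixed sequence with $\log K_T=T^{o(1)}$. Theorems~\ref{thm:lower}
and~\ref{thm:upper} need no such restriction.

\begin{definition}
An algorithm \emph{achieves} a non-decreasing rate $\rho:[0,1]\to[0,1]$ if
$\sup_{\cH_T(\alpha)}R_T=O(T^{\rho(\alpha)+\varepsilon})$ as $T\to\infty$, for
each $\alpha\in[0,1]$ and $\varepsilon>0$. An achievable rate $\rho$ is
\emph{Pareto optimal} if it is the only achievable rate that is pointwise at
most $\rho$.
\end{definition}

For $\beta\in[1/2,1]$, put
\[
\rho_\beta(\alpha)=\min\bigl\{\max\{\beta,\ 1+\alpha-\beta\},\ 1\bigr\}.
\]

\begin{theorem}
\label{thm:rate}
If $\rho$ is achievable and $b=\rho(0)$, then $b\ge1/2$ and $\rho\ge\rho_b$
pointwise.
\end{theorem}

\section{PARETO OPTIMALITY WITH ELIMINATION}
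\label{sec:upper}

Our algorithm keeps a set $S$ of active arms and estimates their means from a
batch of pulls within $S$. The following known lemma chooses the batch.

\begin{lemma}
\label{lem:design}
Let $S\subseteq\cA$ be nonempty, and let $k\ge1$ and $n\ge2k$ be integers. There
are arms $x_1,\dots,x_n\in S$, possibly repeated, such that every $a\in S$ has a
representation
\[
a^{(k)}=\sum_{i=1}^n c_i(a)\,x_i^{(k)}
\qquad\text{with}\qquad
\sum_{i=1}^n c_i(a)^2\le\frac{2k}{n}.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Elimination with Halving Dimension}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$ and $\beta\in[1/2,1)$. Execution stops after $T$ pulls.
\STATE Set $D=2^{\lceil\log_2T^\beta\rceil}$, $L=\lceil4\log(2KT^2)\rceil$ and
$S=\cA$.
\FOR{$k=D,\ D/2,\ D/4,\ \dots,\ 1$}
\STATE Apply Lemma~\ref{lem:design} to $S$ and $k$, with $n=n_k=LD^2/k$.
\STATE Pull $x_1,\dots,x_n$, observe rewards $Y_1,\dots,Y_n$, and set
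$\widehat f(a)=\sum_i c_i(a)Y_i$ for $a\in S$.
\STATE Replace $S$ by
$\{a\in S:\widehat f(a)\ge\max_{a'\in S}\widehat f(a')-2k/D\}$.
\ENDFOR
\STATE Pull any arm of $S$ in the remaining rounds.
\end{algorithmic}
\end{algorithm}

We name each phase of Algorithm~\ref{alg} by its dimension $k$. The algorithm is
well defined: $n_k$ is an integer with $n_k\ge Lk\ge2k$, and $S$ stays nonempty
because a maximizer of $\widehat f$ is always kept.

\subsection{Analysis}

\paragraph{While the Model Is Correct.} If $k\ge d_\star$, the estimates are
unbiased and, with high probability, accurate to within $k/D$. The arms pulled
in phase $k$ have passed the previous test, so their gaps are at most $8k/D$.
The phase therefore costs at most $n_k\cdot8k/D=8LD$.

\paragraph{After the Model Becomes Wrong.} The last phase with $k\ge d_\star$
has $k<2d_\star$, so it leaves only arms with gap at most $8d_\star/D$. Later
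estimates may be badly biased, and the best arm may be discarded. However, $S$
only shrinks, so all remaining rounds together cost at most $8d_\star T/D$.

\medskip
Adding the two costs gives the upper bound.

\begin{theorem}
\label{thm:upper}
On every problem, Algorithm~\ref{alg} satisfies
\begin{equation}
\label{eq:upper}
R_T\ \le\ 8LD(1+\log_2D)+\frac{8d_\star T}{D}+2.
\end{equation}
In particular, for all $\alpha\in[0,1]$ and all $K$-armed problems in
$\cH_T(\alpha)$,
\[
R_T=O\bigl(\log T\cdot\log(KT)\cdot T^{\rho_\beta(\alpha)}\bigr),
\]
where the implied constant is absolute.
\end{theorem}

Together with Theorem~\ref{thm:rate}, this determines the frontier.

\begin{theorem}
\label{thm:pareto}
The Pareto optimal rates are exactly the rates $\rho_\beta$ with
$\beta\in[1/2,1)$. Algorithm~\ref{alg} with input $\beta$ achieves $\rho_\beta$.
\end{theorem}

\section{DISCUSSION}

The frontier of \citet{zhu2022pareto} can be attained without testing a model,
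comparing two models, or bounding a misspecification error. It is enough to use
the models from largest to smallest and never to readmit an arm. This
simplification comes from changing the algorithm, so it does not give a new
analysis of \textsf{LinUCB++} itself, and we make no claim about empirical
performance. Like their theorem, our argument concerns a fixed action set.
Methods based on a master algorithm remain more general, since they also apply
to contextual problems.

\appendix

\section{OMITTED PROOFS FOR SECTION \ref{sec:lower}}
\label{app:lower}

Fix an algorithm, possibly randomized. In this appendix the noise is standard
Gaussian and $\cA=\{0,e_1,\dots,e_m\}$, where the $e_j$ are coordinate vectors.
This action set is expressive. We write $\E_\theta$ and $R_T(\theta)$ for
expectation and regret when the reward parameter is $\theta$.

\subsection{Proof of Theorem~\ref{thm:lower}}

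\begin{lemma}
\label{lem:change}
Suppose that, under $\theta$, arm $e_j$ has gap $\Delta>0$ and is pulled $n$
times in expectation, where $n\Delta^2\le1/64$. Then
$\theta'=\theta+2\Delta e_j$ satisfies $R_T(\theta')\ge\Delta(2T/3-n)$.
\end{lemma}

\begin{proof}
Let $N$ be the number of pulls of $e_j$, and let
$M=\sum_{t=1}^T\mathbf 1\{A_t=e_j\}(X_t-\theta_j)$. Under $\theta$, the summands
are martingale differences, so $\E_\theta M^2=\E_\theta N=n$.

Consider the likelihood ratio of $\theta'$ to $\theta$ on the sequence of
actions and rewards. Each pull of $e_j$ contributes the Gaussian density ratio
$\exp(2\Delta(X_t-\theta_j)-2\Delta^2)$, and all other factors cancel. The ratio
is therefore $e^Z$, where $Z=2\Delta M-2\Delta^2N$ and
\[
\E_\theta|Z|\le2\Delta\sqrt n+2\Delta^2n\le\tfrac14+\tfrac1{32}<\tfrac13.
\]
Under $\theta'$, every arm other than $e_j$ has gap at least $\Delta$. Since
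$e^Z\ge1-|Z|$ and $0\le T-N\le T$,
\[
\frac{R_T(\theta')}{\Delta}\ \ge\ \E_{\theta'}[T-N]
\ =\ \E_\theta\bigl[(T-N)e^Z\bigr]
\ \ge\ T-n-T\,\E_\theta|Z|\ \ge\ \frac{2T}{3}-n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m=\lfloor T^\alpha\rfloor\ge4$, $\Delta=\frac1{64}\min\{1,(m-1)/B\}$ and
$\theta=\Delta e_1$. This problem has intrinsic dimension one, so
$R_T(\theta)\le B$. The arms $e_2,\dots,e_m$ have gap $\Delta$, so their expected
numbers of pulls sum to at most $\min\{T,B/\Delta\}$. Let $e_j$ have the
smallest of these expectations, $n$. Then
\[
n\le\frac{T}{m-1}\le\frac T3
\qquad\text{and}\qquad
n\Delta^2\le\frac{B\Delta}{m-1}\le\frac1{64}.
\]
The parameter $\theta'=\Delta e_1+2\Delta e_j$ has norm $\sqrt5\,\Delta<1$ and
intrinsic dimension $j\le T^\alpha$, so its problem lies in $\cH_T(\alpha)$.
Lemma~\ref{lem:change} and $m-1\ge T^\alpha-2\ge T^\alpha/2$ give
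\[
R_T(\theta')\ \ge\ \frac{\Delta T}{3}\ \ge\
\frac1{384}\min\{T,\ T^{1+\alpha}/B\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Apply Lemma~\ref{lem:change} with $m=j=1$, $\Delta=1/(8\sqrt T)$ and
$\theta=-\Delta e_1$. Its hypothesis holds because $n\le T$. Here
$R_T(\theta)=\Delta n$, so
$R_T(\theta)+R_T(\theta')\ge2\Delta T/3=\sqrt T/12$. Both problems lie in
$\cH_T(0)$. Hence $b\ge1/2$, and so $\rho_b(0)=b=\rho(0)$.

Now fix $\alpha>0$ and $\varepsilon>0$. For all large $T$,
Theorem~\ref{thm:lower} applies with $\alpha'=0$ and $B=T^{b+\varepsilon}$, and
its proof uses at most $T+1\le K_T$ arms. Thus
$\rho(\alpha)\ge\min\{1,1+\alpha-b-\varepsilon\}$. Monotonicity also gives
$\rho(\alpha)\ge b$. Letting $\varepsilon\to0$ yields
$\rho(\alpha)\ge\rho_b(\alpha)$.
\end{proof}

\section{OMITTED PROOFS FOR SECTION \ref{sec:upper}}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:design}}

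\begin{proof}
In this proof each arm stands for its truncation to $k$ coordinates. Work in an
orthonormal basis of the span of these vectors, which has dimension $r\le k$. If
$r=0$, take any arms and zero coefficients. Otherwise, choose
$x_1,\dots,x_n\in S$ to maximize the determinant of
$V=\sum_{i=1}^nx_ix_i^\top$. The maximum is positive because $n\ge r$.

Fix $a\in S$, and put $x_0=a$ and $W=V+aa^\top$. By maximality,
$\det(W-x_ix_i^\top)\le\det V$ for $i=0,\dots,n$. Sum these inequalities, and use
$\det(U\pm xx^\top)=(1\pm x^\top U^{-1}x)\det U$ together with
$\sum_{i=0}^nx_i^\top W^{-1}x_i=\operatorname{tr}(W^{-1}W)=r$. This gives
\begin{equation}
\label{eq:exchange}
(n+1)\det V\ \ge\ (n+1-r)\det W\ =\ (n+1-r)(1+a^\top V^{-1}a)\det V.
\end{equation}
Hence $a^\top V^{-1}a\le r/(n+1-r)\le2k/n$. The coefficients
$c_i(a)=x_i^\top V^{-1}a$, $1\le i\le n$, satisfy $\sum_ic_i(a)x_i=a$ and
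$\sum_ic_i(a)^2=a^\top V^{-1}a$.
\end{proof}

\begin{remark}
An implementation need not maximize the determinant exactly. Suppose that no
replacement of a single $x_i$ multiplies it by more than $1+1/(2n+2)$. Then
\eqref{eq:exchange} holds with $n+3/2$ on the left, so
$a^\top V^{-1}a\le(r+1/2)/(n+1-r)$. This is still at most $2k/n$ when $n\ge4k$,
as in Algorithm~\ref{alg}. Local search from a greedy start reaches such a design
in $O(kn\log n)$ replacements \citep[Lemma 3.1]{bhaskara2023}. None of the
theorems depends on this remark.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If $d_\star>D$, then \eqref{eq:upper} follows from $R_T\le2T$. Otherwise, let
$k_\star\le D$ be the power of two with $d_\star\le k_\star<2d_\star$. Phase
lengths are deterministic, so the set of phases completed by time $T$ is
deterministic too.

Consider a completed phase $k\ge k_\star$, and condition on the history before
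it. This fixes $S$, the arms $x_i$ and the coefficients $c_i(a)$. Since $f(a)$
is a linear function of $a^{(k)}$, Lemma~\ref{lem:design} gives
\[
\widehat f(a)-f(a)=\sum_ic_i(a)\bigl(Y_i-f(x_i)\bigr)\qquad(a\in S).
\]
This sum is sub-Gaussian with variance proxy at most $2k/n_k=2(k/D)^2/L$. Its
absolute value therefore exceeds $k/D$ with probability at most
$2e^{-L/4}\le1/(KT^2)$. There are at most $K$ active arms and at most $T$
completed phases. So, with probability at least $1-1/T$,
\begin{equation}
\label{eq:good}
|\widehat f(a)-f(a)|\le k/D
\quad\text{for every active arm $a$ in every completed phase $k\ge k_\star$.}
\end{equation}
The complementary event contributes at most $2T\cdot(1/T)=2$ to $R_T$.

Assume \eqref{eq:good}. If $a_\star$ is active in such a phase, then
$\widehat f(a_\star)\ge\widehat f(a)-2k/D$ for every active $a$, so $a_\star$ is
kept. By induction it survives all these phases. Any arm $a$ that survives such
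a phase $k$ has $\widehat f(a)\ge\widehat f(a_\star)-2k/D$, and hence
\begin{equation}
\label{eq:gap}
f(a_\star)-f(a)\le4k/D.
\end{equation}

Every arm pulled in a phase $k\ge k_\star$, completed or not, has gap at most
$8k/D$. For $k=D$ this is trivial, and otherwise it is \eqref{eq:gap} for phase
$2k$. There are at most $1+\log_2D$ such phases, and each costs at most
$n_k\cdot8k/D=8LD$. Every arm pulled after phase $k_\star$ survived that phase,
so by \eqref{eq:gap} its gap is at most $4k_\star/D\le8d_\star/D$. These pulls
cost at most $8d_\star T/D$ in total. This proves \eqref{eq:upper}.

The second claim follows from \eqref{eq:upper}, $T^\beta\le D<2T^\beta$,
$d_\star\le T^\alpha$ and $R_T\le2T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pareto}}

\begin{proof}
Let $\beta\in[1/2,1)$. By Theorem~\ref{thm:upper}, Algorithm~\ref{alg} achieves
$\rho_\beta$. Suppose that $\rho\le\rho_\beta$ is achievable, and put
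$b=\rho(0)\le\beta$. Theorem~\ref{thm:rate} gives $\rho_b\le\rho\le\rho_\beta$.
Evaluating at $\alpha=b$, we get $1=\rho_b(b)\le\max\{\beta,1+b-\beta\}$. Since
$\beta<1$, this forces $b\ge\beta$. Thus $b=\beta$ and $\rho=\rho_\beta$, so
$\rho_\beta$ is Pareto optimal.

Conversely, let $\rho$ be Pareto optimal and put $b=\rho(0)$. We have $b<1$,
because $\rho_{1/2}$ improves on the constant rate $1$. By
Theorem~\ref{thm:rate}, $b\ge1/2$ and $\rho_b\le\rho$. Since $\rho_b$ is
achievable, $\rho=\rho_b$.
\end{proof}

\end{document}
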